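# Superpolynomial rates of convergence for generalized entropy of order slightly less than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** For IID non-Gaussian random variables with finite moments of all orders, the Shannon entropy of the normalized sum approaches its Gaussian limit no faster than some power of $1/n$. We show that this lower bound fails for the Rényi and Tsallis entropies of every order $\alpha$ in an interval $(\alpha_0,1)$, where $\alpha_0<1$ is an absolute constant that we do not compute. For each such $\alpha$ we construct a non-Gaussian infinitely divisible law, with a smooth density and all moments finite, for which the entropies of order $\alpha$ converge with error $O(\exp(-n^{\eta}))$ for some $\eta>0$. At every other order in $(0,\infty)$ the same law has rate exactly $1/n$. More generally, for these $\alpha$, every convergent real power series in $1/n$ without constant term occurs as the expansion of the Rényi entropy difference.

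**Index Terms.** Rényi entropy, Tsallis entropy, central limit theorem, rate of convergence, moment problem.

**MSC Classification:** Primary 94A17; Secondary 60F05, 44A60.

## I. Introduction

For a random variable $X$ with density $f$ and an order $\alpha>0$, $\alpha\ne1$, the Rényi and Tsallis entropies are
$$R_\alpha(X)=\frac1{1-\alpha}\log\int f^\alpha,\qquad T_\alpha(X)=\frac1{1-\alpha}\Big(\int f^\alpha-1\Big).$$
At $\alpha=1$ both are understood as the Shannon entropy $H(X)$. We assume $\mathbb EX=0$ and $\mathbb EX^2=1$, and write $\varphi$ for the characteristic function and $\gamma_k$ for the cumulants of $X$. Let $S_n=(X_1+\dots+X_n)/\sqrt n$ be the normalized sum of independent copies of $X$, with density $f_n$. Let $G$ be standard Gaussian, with density $g$.

Barron [1] proved that $H(S_n)\to H(G)$ once some $H(S_n)$ is finite. Cui, Sun and Ding [2] treated all orders under two conditions:

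1. all moments of $X$ are finite;
2. $|\varphi|^\nu$ is integrable for some $\nu\ge1$.

They obtained the rate $O(n^{-1/2})$ for $\alpha>1$, and the rate $O(n^{-\alpha/2+\gamma})$, with any $\gamma>0$, for $\alpha\le1$.

These rates have since been improved. Expansions in powers of $1/n$ were found by Bobkov, Chistyakov and Götze [3] for $\alpha=1$ and by Bobkov and Marsiglietti [4] for $\alpha>1$. They begin with
$$R_\alpha(S_n)-R_\alpha(G)=-\frac1{\alpha n}\Big(\frac{2-\alpha}{12}\gamma_3^2+\frac{\alpha-1}8\gamma_4\Big)+o\Big(\frac1n\Big).\tag{1}$$
For $\alpha<1$, Li, Marsiglietti and Melbourne [5] proved convergence for log-concave and certain other random vectors.

We ask how fast the convergence can be when $X$ is not Gaussian. For Shannon entropy the answer is known. If $\gamma_k$ is the first nonzero cumulant with $k\ge3$, then by [3, Corollary 1.2]
$$H(G)-H(S_n)\sim\frac{\gamma_k^2}{2\,k!}\,n^{-(k-2)}.\tag{2}$$
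A related bound for Fisher information is due to Johnson [6, Lemma 2.12]. If $\alpha>1$ and this $k$ is even, the rate for $R_\alpha$ is exactly $n^{-(k-2)/2}$ [4, Corollary 6.2].

Thus matching finitely many Gaussian moments gives an arbitrarily high fixed power of $1/n$, while matching all of them forces $X$ to be Gaussian. For $\alpha\neq1$ there is another way to gain speed, since the two terms in (1) can cancel. Our result is that, just below the Shannon order, a single law can produce such a cancellation in every term of the expansion.

**Main Theorem.** *There is $\alpha_0\in(0,1)$ with the following property. Let $\alpha_0<\alpha<1$, and let $b(z)=\sum_{r\ge1}b_rz^r$ be a real power series with positive radius of convergence. Then there are $\eta>0$ and an infinitely divisible $X$, with $\mathbb EX=0$, $\mathbb EX^2=1$, $\gamma_3>0$, all moments finite and $|\varphi(t)|\le e^{-t^2/4}$, such that*
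$$R_\alpha(S_n)-R_\alpha(G)=b(1/n)+O\big(e^{-n^\eta}\big).$$
*In particular, for $b=0$,*
$$|R_\alpha(S_n)-R_\alpha(G)|+|T_\alpha(S_n)-T_\alpha(G)|=O\big(e^{-n^\eta}\big),$$
*whereas for the same $X$ and every $\beta\in(0,\infty)$ with $\beta\neq\alpha$,*
$$\lim_{n\to\infty}n\big(R_\beta(S_n)-R_\beta(G)\big)=\frac{(\alpha-\beta)\gamma_3^2}{12\beta(1-\alpha)}\ne0.$$

These laws satisfy conditions 1) and 2). So for $\alpha_0<\alpha<1$ there is no polynomial lower bound for non-Gaussian laws in the setting of [2], even with an exponent depending on the law.

The restriction $\alpha<1$ is necessary. A non-Gaussian infinitely divisible law with variance one has $\gamma_4>0$ and $\gamma_4\ge\gamma_3^2$, by Kolmogorov's representation and the Cauchy–Schwarz inequality. Under 1) and 2), its rate is therefore exactly $1/n$ for $\alpha>1$ by (1), and is $1/n$ or $1/n^2$ for $\alpha=1$ by (2).

It is easy to solve recursively for numbers $\gamma_k$ that make the expansion vanish. The difficulty is to make them the cumulants of a probability law. We show that for $\alpha$ near one the recursion is a perturbation of a quadratic map on positive measures. The perturbation is absorbed by Hahn–Banach duality, as in the classical Markov moment problem [7], and a fixed point gives the Lévy measure of $X$.

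## II. Expansion of Rényi entropy and Tsallis entropy

Let $0<\alpha<1$, and put
$$\varepsilon=1-\alpha,\qquad\rho=\frac1\varepsilon,\qquad\theta=\frac\varepsilon\alpha,\qquad\lambda_r=\frac{\alpha(\theta/2)^{r+1}}{(r+1)!}.$$
Given a measure $\mu$ on $(0,\infty)$ with mass $\kappa_0\le1/2$ and finite moments $\kappa_j=\int x^jd\mu$, define $X$ by
$$\log\varphi(t)=-(1-\kappa_0)\frac{t^2}2+\int\frac{e^{\mathrm itx}-1-\mathrm itx}{x^2}\,\mu(dx).\tag{3}$$
Then $X$ is infinitely divisible, with mean zero and variance one. Also $\gamma_{j+2}=\kappa_j$ for $j\ge1$, and $|\varphi(t)|\le e^{-t^2/4}$.

Let $\pi$ be a partition of $\{1,\dots,V\}$ into $|\pi|$ blocks. Take $\xi\sim N(0,1/\alpha)$ and one standard Gaussian for each block, all independent. Put $t_i=\xi+\mathrm iG_i$, where $G_i$ is the Gaussian attached to the block of $i$. Then
$$\mathbb E\,t_it_k=\begin{cases}\varepsilon/\alpha,&i,k\text{ in the same block},\\1/\alpha,&\text{otherwise}.\end{cases}\tag{4}$$
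By Wick's formula, the mean of a product of linear forms in the $t_i$ is the sum, over all pairings of the factors, of the products of the means of the pairs.

Write $(\alpha)_p=\alpha(\alpha-1)\cdots(\alpha-p+1)$. For a tuple $\mathbf j=(j_1,\dots,j_V)$ of integers $j_i\ge-2$ with sum $2r\geq2$, set
$$A(\mathbf j,\pi)=\frac{(\alpha)_{|\pi|}}{\lambda_r}\,\mathbb E\prod_{i=1}^V\frac{t_i^{j_i+2}}{(j_i+2)!}.$$
Finally, let
$$a_r=\lambda_r\sum_{V\ge1}\frac1{V!}\sum_{\substack{j_1+\dots+j_V=2r\\ j_i\ge1}}\ \sum_\pi A(\mathbf j,\pi)\prod_{i=1}^V\kappa_{j_i}.\tag{5}$$

**Theorem 1.** *Let $0<\alpha<1$ and let $X$ be given by (3), with $\kappa_j\le(Cj)^{Cj}$ for some $C$ and all $j\ge1$. Then $|a_r|\le(C'r)^{C'r}$ for some $C'$. For every sufficiently small $\eta_0>0$ there is $\eta>0$ such that*
$$\frac{\int f_n^\alpha}{\int g^\alpha}=1+\sum_{1\le r\le n^{\eta_0}}a_rn^{-r}+O\big(e^{-n^\eta}\big).$$

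**Remark 1.** The $a_r$ are the coefficients of [4, Proposition 5.1], written in another form and taken at $\alpha<1$. The term $V=1$ in (5) equals $\lambda_r\kappa_{2r}$. From (4),
$$a_1=\frac\varepsilon\alpha\Big(\frac{\varepsilon\kappa_2}8-\frac{(2-\alpha)\kappa_1^2}{12}\Big).$$
Hence (1) also holds for $\alpha<1$ for the laws in Theorem 1.

We need an Edgeworth expansion whose remainder is controlled in terms of its length. In this section constants may depend on $\alpha$ and $\mu$.

**Lemma 1.** *Under the assumptions of Theorem 1, define polynomials $Q_k$ by the formal identity*
$$\sum_{k\ge0}Q_k(x)h^k=\mathbb E\exp\Big(\sum_{j\ge1}\kappa_jh^j\frac{(x+\mathrm iG)^{j+2}}{(j+2)!}\Big).\tag{6}$$
*Then for $h=n^{-1/2}$, all $K\ge1$ and all $x$,*
$$\Big|f_n(x)-g(x)\sum_{k\le K}Q_k(x)h^k\Big|\le(CK)^{CK}h^{K+1}.$$

*Proof.* The characteristic function of $S_n$ is $e^{\Psi(h,t)}$, where
$$\Psi(h,t)=-(1-\kappa_0)\frac{t^2}2-t^2\int\!\!\int_0^1(1-\zeta)e^{\mathrm ihtx\zeta}\,d\zeta\,\mu(dx).$$
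For all real $h$ we have $\operatorname{Re}\Psi\le-t^2/4$ and $|\partial_h^j\Psi|\le\kappa_j|t|^{j+2}$ for $j\geq1$. Faà di Bruno's formula gives
$$|\partial_h^ke^\Psi|\le(Ck)^{Ck}(1+|t|)^{3k}e^{-t^2/4}.$$
Apply Taylor's formula in $h$ and invert the Fourier transform. The inverse transform of $(\mathrm it)^ke^{-t^2/2}$ is $g(x)\mathbb E(x+\mathrm iG)^k$, which gives the coefficients (6). ∎

*Proof of Theorem 1.* Write formally $(\sum Q_kh^k)^\alpha=\sum\tilde Q_kh^k$. Expanding (6) and the binomial series shows that
$$|Q_k(x)|+|\tilde Q_k(x)|\le(Ck)^{Ck}(1+|x|)^{3k}\qquad(k\geq1),\tag{7}$$
and that $\tilde Q_k$ has the parity of $k$. Apply to (6) the identity
$$\Big(1+\sum_{V\ge1}\frac{y_V}{V!}\Big)^\alpha=1+\sum_{V\ge1}\frac1{V!}\sum_\pi(\alpha)_{|\pi|}\prod_{I\in\pi}y_{|I|},$$
with $y_V$ the mean of the $V$-th power of the exponent. This gives $\mathbb E\tilde Q_{2r}(\xi)=a_r$, and hence the bound on $a_r$. Note that $\xi$ has density $g^\alpha/\int g^\alpha$.

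Take $h=n^{-1/2}$, $K=2\lfloor n^{\eta_0}\rfloor$ and $\Lambda=K^{1/4}$. For small $\eta_0$ and large $n$, the error in Lemma 1 is at most $10^{-K}$. Also $|Q_k(x)|h^k\le10^{-k}$ for $k\le K$ and $|x|\le\Lambda$. For such $x$, the function $\zeta\mapsto(\sum_{k\le K}Q_k(x)h^k\zeta^k)^\alpha$ is analytic and bounded by 2 on $|\zeta|\le3$. Cauchy's estimates and $|a^\alpha-a'^\alpha|\le|a-a'|^\alpha$ yield
$$f_n(x)^\alpha=g(x)^\alpha\sum_{k\le K}\tilde Q_k(x)h^k+O(e^{-cK}),\qquad|x|\le\Lambda.$$

It remains to bound the tails. By (7) and the Cauchy–Schwarz inequality, for small $\eta_0$,
$$\sum_{k\le K}h^k\int_{|x|>\Lambda}g^\alpha|\tilde Q_k|=O(e^{-c\sqrt K}).$$
The moment–cumulant formula gives $\mathbb ES_n^{2l}\le(Cl)^{Cl}$. Hölder's inequality, used as in [2, Lemma 5], then gives for $l\ge\varepsilon/\alpha$
$$\int_{|x|>\Lambda}f_n^\alpha\le(\mathbb ES_n^{2l})^\alpha\Big(\int_{|x|>\Lambda}|x|^{-2l\alpha/\varepsilon}dx\Big)^\varepsilon\le C\Lambda\big((Cl)^{Cl}\Lambda^{-2l}\big)^\alpha.$$
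Taking $l=\lfloor\Lambda^c\rfloor$ with $c$ small finishes the proof. ∎

## III. Proof of Main Theorem

By Theorem 1, we must find a positive measure $\mu$ for which the $a_r$ take prescribed values. Define $s$ by
$$4^s=2+2\rho,$$
so that $s\to\infty$ as $\alpha\uparrow1$. We shall fix a small absolute constant $\delta>0$ and then take $s$ sufficiently large. All statements below are made for such $s$. From now on $C$ denotes absolute constants independent of $\delta$, and $c$ denotes positive constants depending at most on $\delta$.

Let $\mathcal C$ be the set of measurable functions $m$ on $[1/2,\infty)$ with $m_-\le m\le m_+$, where
$$m_\pm(u)=\exp\big(-su\pm\sqrt s\,(2u-\sqrt u)\big).$$
To $m\in\mathcal C$ we associate the image $\mu$ of $m(u)du$ under $x=u^s$. Thus
$$\kappa_j=\int u^{sj}m(u)\,du,\qquad\kappa_0\le e^{-s/2+\sqrt s}\le\tfrac12.$$

Put $U_j=(j/e)^{sj}$ and $D(u,j)=u-j-j\log(u/j)\ge0$, with $U_0=1$ and $D(u,0)=u$. Then $u^{sj}e^{-su}=U_je^{-sD(u,j)}$. Elementary calculus gives
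$$\begin{gathered}D(u,j)\ge\frac u2-j,\qquad D(u,j)+au\ge j\log(1+a)\quad(a>0),\\ D(u,j)\ge cj\quad\text{if }u\notin[0.9j,1.1j].\end{gathered}\tag{8}$$

**Lemma 2.** *Let $m\in\mathcal C$, and let $j_1,\dots,j_V\ge0$ have sum $j$. If $\sum_iD(u_i,j_i)\ge\omega$ on a measurable set $E\subset[1/2,\infty)^V$, then*
$$\int_E\prod_iu_i^{sj_i}m(u_i)\,du_i\le e^{6\sqrt s\,j-s\omega/2}\prod_iU_{j_i}.$$
*In particular $\kappa_j\le j^{sj}$ for $j\ge1$.*

*Proof.* Since $u\le2D(u,j)+2j$, we have
$$u^{sj}m(u)\le U_j\exp\big(6\sqrt s\,j-sD(u,j)/2-u\big).$$
Multiply these bounds and integrate. ∎

Call a sequence $(N_r)_{r\ge1}$ *negligible* if $|N_r|\le e^{-csr}U_{2r}$ for all $r$, uniformly in $m\in\mathcal C$ and in large $s$. By (8), $D(u,2r)\ge cr$ for $u\le1$. Therefore
$$\text{the constant sequence }e^{-s+2\sqrt s}\text{ and the sequence }\int_{1/2}^1u^{2sr}m(u)\,du\text{ are negligible.}\tag{9}$$

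We now define the quadratic map. Let
$$\Omega=\{(u_1,u_2)\in[1/2,\infty)^2:\ 1/2\le u_1/u_2\le2\}.$$
On $\Omega$ put $x_i=u_i^s$ and
$$z=v^{2s}=x_1^2+x_2^2+2\rho x_1x_2,\qquad\chi=\frac{\varepsilon\theta z^2}{4x_1^2x_2^2}=\frac1\alpha\Big(1+\frac\varepsilon2\Big(\frac{x_1}{x_2}+\frac{x_2}{x_1}\Big)\Big)^2.$$
Since $\varepsilon2^s\to0$, we have $1\le\chi\le2$. Moreover
$$\max\{u_1,u_2,2\sqrt{u_1u_2}\}\le v\le u_1+u_2.\tag{10}$$
The lower bound is immediate, and the upper bound is proved in the Appendix. For $m\in\mathcal C$ and $u>0$ define
$$w(u)=\frac{2s}u\iint_{\Omega\cap\{v>u\}}\Big(\frac uv\Big)^{4s}\chi\,m(u_1)m(u_2)\,du_1du_2.$$
The function $u^{1-4s}w(u)$ is nonincreasing. For measurable $\Phi\ge0$, a change of variable gives
$$\int_0^\infty\Phi(u^{2s})w(u)\,du=\iint_\Omega\chi\int_0^1\Phi(z\zeta)\,\zeta\,d\zeta\ m(u_1)m(u_2)\,du_1du_2.\tag{11}$$

**Lemma 3.** *For $m\in\mathcal C$ we have $\int_0^\infty w\le e^{-s+2\sqrt s}$, and $2m_-\le w\le m_+/2$ on $[1,\infty)$.*

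*Proof.* The first claim follows from (11) with $\Phi=1$.

Let $u\ge1$. On $\Omega$ we have $\sqrt{u_1}+\sqrt{u_2}\ge\frac43\sqrt{u_1+u_2}$. By (10), $v>u$ implies $u_1+u_2>u$. Hence
$$w(u)\le\frac{4s}u\,e^{-\frac43\sqrt{su}}\int_u^\infty te^{-(s-2\sqrt s)t}dt\le4s\,e^{-\sqrt{su}/3}m_+(u)\le\tfrac12m_+(u).$$
For the lower bound, keep only $u_1,u_2\in(u/2,u/2+1/s)$. There $u<v\le u+2/s$ and $m(u_i)\ge e^{-2}m_-(u/2)$. So
$$w(u)\ge\frac{2e^{-12}}{su}\,m_-(u/2)^2=\frac{2e^{-12}}{su}\,e^{(\sqrt2-1)\sqrt{su}}m_-(u)\ge2m_-(u).\qquad∎$$

Let $\|\cdot\|$ be the norm of $L^1([1,\infty),w\,du)$. Our test functions are real polynomials $P(z)=\sum_{r\ge1}p_rz^r$. In norms and in integrals over $u$, the letter $P$ stands for $P(u^{2s})$. For $v\ge2$ put
$$P^\sharp(v)=\|P\|+\int_{1/2}^1|P(v^{2s}\zeta)|\,d\zeta.$$

**Lemma 4.** *For every $m\in\mathcal C$ and every such $P$:*

(a) *$|p_r|U_{2r}\le2e^{7\sqrt s\,r}\|P\|$. Consequently, if $(N_r)$ is negligible, then $\sum|p_rN_r|\le o(1)\|P\|$ as $s\to\infty$, uniformly in $m$ and $P$.*

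(b) *For $v\ge2$ and $0<h\le1$,*
$$\max_{\zeta\in\mathbb C,\ |\zeta-1|\le h}|P(v^{2s}\zeta)|\le Cv^2e^{Cv\sqrt h}P^\sharp(v).$$

*Proof.* (a) Let $s'=s+2\sqrt s$, $a=s'/\cos(\pi/2s)$ and $I=\int_0^\infty|P|e^{-s'u}du/u$. Euler's integral gives
$$p_r\Gamma(2sr)a^{-2sr}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ir\vartheta}\int_0^\infty P(u^{2s})\exp\big(-aue^{\mathrm i\vartheta/2s}\big)\frac{du}u\,d\vartheta.$$
The right side has modulus at most $I$. Since $\Gamma(x)\ge x^{-1}(x/e)^x$ and $a/s\le1+3/\sqrt s$, we obtain $|p_r|U_{2r}\le e^{7\sqrt s\,r}I$.

By Lemma 3, $w\ge e^{-s'u}$ on $[1,\infty)$. On $(0,1)$ the function $u^{2sr-1}e^{-s'u}$ is increasing, so it is at most $e^{-s}$. With (9) this gives
$$I\le\|P\|+\sum_r|p_r|e^{-s}\le\|P\|+I/2.$$
Hence $I\leq2\|P\|$.

(b) Split $P=P_0+P_1$, where $P_0$ contains the terms with $r\le4v$. By (a), for $|\zeta|\le2$,
$$|P_1(v^{2s}\zeta)|\le2\|P\|\sum_{r\geq1}\big(2e^{7\sqrt s}(e/8)^{2s}\big)^r\le\|P\|.$$
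We use two classical inequalities [8, Ch. 4] for a polynomial $Q$ of degree at most $N$, where $N\geq1$. They are Nikolskii's inequality and Bernstein's bound on ellipses, in the forms
$$\max_{[1/2,1]}|Q|\le CN^2\int_{1/2}^1|Q|,\qquad\max_{|\zeta-1|\le h}|Q(\zeta)|\le e^{CN\sqrt h}\max_{[1/2,1]}|Q|.$$
Apply them to $Q(\zeta)=P_0(v^{2s}\zeta)$. ∎

The terms that matter in (5) have one or two large indices. For $B\in\{1,2\}$ define
$$J_B(r)=\sum\frac{A(\mathbf j,\pi)}{B!\,W!}\prod_{i>B}\kappa_{j_i}\int_{\Omega_B(q)}\prod_{i\le B}u_i^{sj_i}m(u_i)\,du_i.\tag{12}$$
This is a finite sum, taken over:

- all $W\ge2-B$, with $V=B+W$;
- all tuples $\mathbf j$ with sum $2r$ such that $j_i\ge-2$ for $i\le B$ and $j_i\ge1$ for $i>B$;
- all partitions $\pi$ of $\{1,\dots,V\}$, with 1 and 2 in different blocks if $B=2$.

Here $q=\sum_{i>B}j_i$, and
$$\Omega_1(q)=[q/\delta,\infty),\qquad\Omega_2(q)=\Omega\cap\{u_1+u_2\ge q/\delta\}.$$

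**Lemma 5.** *The sequence $a_r/\lambda_r-\kappa_{2r}-J_1(r)-J_2(r)$ is negligible.*

The proof is deferred to the Appendix. Both there and in the next lemma we use the following notation. For a tuple of $V$ positive integers with sum $j$, let $\mathcal H=\sum_ij_i\log_2(j/j_i)$. Then
$$\prod_iU_{j_i}=2^{-s\mathcal H}U_j,\qquad\frac{j^{j+V}}{\prod_i(j_i+2)!}\le e^j2^{2\mathcal H},\tag{13}$$
where the inequality follows from $(j_i+2)!\ge j_i^{j_i+1}e^{-j_i}$.

Collecting the integrands in (12) for $B=1$ defines a linear operator $\mathcal D$, depending on $m$, such that
$$\sum_rp_rJ_1(r)=\int_1^\infty(\mathcal DP)(u)\,m(u)\,du.$$
For $P=z^r$, the function $\mathcal DP$ is a finite linear combination of the functions $u^{s(2r-q)}\mathbf 1_{\{u\ge q/\delta\}}$. Its coefficients are polynomials in the $\kappa_j$.

**Lemma 6.** *For every $m\in\mathcal C$ and every test polynomial $P$,*
$$\|\mathcal DP\|\le\frac{\|P\|}{10},\qquad\Big|\sum_rp_rJ_2(r)+\int_0^\infty Pw\,du\Big|\le\frac{\|P\|}{10}.$$

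*Proof.* For $B=1$ put $v=u_1$, $x_1=u_1^s$ and $z=v^{2s}$. For $B=2$ keep the earlier notation. In both cases $Y=\sum_{i\le B}x_it_i$ satisfies $\mathbb EY^2=\theta z$, by (4).

Fix $W$, $\pi$ and $(j_i)_{i>B}$, and sum over the remaining indices. By the binomial theorem,
$$\sum\prod_{i\le B}\frac{x_i^{j_i}t_i^{j_i+2}}{(j_i+2)!}=\frac{Y^k}{k!\prod_{i\le B}x_i^2},\qquad k=2r-q+2B.$$
If $B=2$ and $W=0$, the integrand in (12), without the factors $m(u_i)$, is therefore
$$\frac{\alpha(\alpha-1)}{2\lambda_r}\,\frac{(\theta z/2)^{r+2}}{(r+2)!\,x_1^2x_2^2}=-\frac{\chi z^r}{r+2}.$$
By (11), these terms contribute exactly $-\int_0^\infty Pw$ to $\sum p_rJ_2(r)$.

Now let $q\ge1$, so that $q\le2\delta v$ on $\Omega_B(q)$. The product $\prod_{i>B}t_i^{j_i+2}$ has $N=q+2W\le3q$ factors. Group the Wick pairings by the number $l$ of these factors that are paired with a copy of $Y$. Then $l\equiv q\pmod2$, and
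$$\mathbb E\Big[\frac{Y^k}{k!}\prod_{i>B}t_i^{j_i+2}\Big]=\sum_lE_l\,\frac{(\theta z/2)^{r+1-d}}{(r+1-d)!},\qquad d=\frac{q+l}2+1-B\in[0,2q].$$
Terms with $d>r+1$ are zero. The factor $E_l$ sums over the choice of the $l$ factors and the pairings of the other $N-l$, so it does not depend on $r$. Since $|\mathbb EYt_i|\le2\sqrt z$ and $|\mathbb Et_it_{i'}|\le2$,
$$|E_l|\le C^qq^{(N-l)/2}z^{l/2}.$$

Multiply by $p_r$ and sum over $r$. With $F(z)=zP(z)$, the integrand becomes
$$\frac{(\alpha)_{|\pi|}}{\alpha\,B!\,W!}\prod_{i>B}\frac{\kappa_{j_i}}{(j_i+2)!}\ \sum_l\Big(\frac2\theta\Big)^d\frac{E_l\,F^{(d)}(z)}{\prod_{i\le B}x_i^2}.\tag{14}$$
Cauchy's estimate and Lemma 4(b), with $h=(q/v)^2$, give
$$|F^{(d)}(z)|\le C^q\,d!\,(v/q)^{4q}z^{1-d}v^2P^\sharp(v).$$
The other factors satisfy
$$(2/\theta)^d\le C^{sq},\qquad d!\,q^{(N-l)/2}\le C^qq^{q+W},\qquad\frac{z^{l/2+1-d}}{\prod_{i\le B}x_i^2}=\frac{z^{B-q/2}}{\prod_{i\le B}x_i^2}\le C^sv^{-sq}.$$
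The last bound uses $v\le3u_i$. By Lemma 2, and (13) applied to $(j_i)_{i>B}$,
$$q^{q+W}\prod_{i>B}\frac{\kappa_{j_i}}{(j_i+2)!}\le e^qq^{sq}.$$
For given $q$ there are at most $2^q$ tuples $(j_i)_{i>B}$, and $\sum_\pi|(\alpha)_{|\pi|}|\le\sum_\pi|\pi|!\le V^V\le C^qW!$. So the sum of the absolute values of (14), over all choices with $q\ge1$, is at most
$$P^\sharp(v)\,v^2\sum_{1\le q\le2\delta v}C^{sq}(q/v)^{(s-4)q}\le P^\sharp(v)\,v^2\sum_{1\le q\le2\delta v}(C_0q/v)^{sq/2},$$
with $C_0$ absolute. Take $\delta\le1/(4C_0)$. The right side is then at most
$$P^\sharp(v)\sum_{q\ge1}C_0^2q^2\,2^{2-sq/2}=o(1)P^\sharp(v)\qquad(s\to\infty),$$
uniformly in $v$. The sum is empty when $v<2$.

It remains to integrate $P^\sharp$ over $\{v\ge2\}$. For $B=2$, formula (11) and $\chi\geq1$ give
$$\iint_{\Omega\cap\{v\ge2\}}P^\sharp(v)\,m(u_1)m(u_2)\,du_1du_2\le3\|P\|.$$
For $B=1$, fix $\zeta\in[1/2,1]$ and substitute $u=v\zeta^{1/2s}\ge1$. The monotonicity of $u^{1-4s}w(u)$ gives $w(v)\,dv\le\zeta^{-2}w(u)\,du$. Hence $\int_2^\infty P^\sharp w\le2\|P\|$. Both claims follow. ∎

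**Proof of Main Theorem.** Fix $s$ large enough for the estimates above, and so that $\sum|p_r|e^{-sr}U_{2r}\le\|P\|/20$. The threshold for $s$ is absolute, and it defines $\alpha_0$.

Write $e^{\varepsilon b(z)}=1+\sum_{r\ge1}a_r^*z^r$. The $a_r^*$ grow at most geometrically, and $\lambda_r^{-1}\le(2\rho)^{r+1}(r+1)!$. So we can choose $\tau\ge1$ such that
$$\tau^{-r}|a_r^*|/\lambda_r\le e^{-sr}U_{2r}\qquad(r\ge1).$$
For $m\in\mathcal C$, let $\mathcal F(m)$ be the set of $m'\in\mathcal C$ such that, for every test polynomial $P$,
$$\int_1^\infty(P+\mathcal DP)\,m'\,du=\ell(P),\tag{15}$$
where
$$\ell(P)=\int_1^\infty(P+\mathcal DP)\,m\,du-\sum_rp_r\,\frac{a_r-\tau^{-r}a_r^*}{\lambda_r}.$$
Here $a_r$, $\mathcal D$ and $w$ are those of $m$. The set $\mathcal F(m)$ is convex.

*The set $\mathcal F(m)$ is nonempty.* Substitute Lemma 5 into the definition of $\ell$. The terms $J_1(r)$ cancel, and so does the part of $\kappa_{2r}$ coming from $u\ge1$. By (9) and Lemma 3, the sequences $\int_{1/2}^1u^{2sr}m$ and $\int_0^1u^{2sr}w$ are negligible. Lemmas 4(a) and 6 therefore give
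$$\Big|\ell(P)-\int_1^\infty Pw\,du\Big|\le\frac{\|P\|}5.$$
Since $\|\mathcal DP\|\le\|P\|/10$, it follows that
$$\Big|\ell(P)-\int_1^\infty(P+\mathcal DP)w\,du\Big|\le\frac3{10}\|P\|\le\frac13\|P+\mathcal DP\|.$$
The difference on the left thus defines a linear functional of $P+\mathcal DP$, with norm at most $1/3$, on a subspace of $L^1(w)$. By the Hahn–Banach theorem there is a measurable $\psi$ with $|\psi|\le1/3$ and
$$\ell(P)=\int_1^\infty(P+\mathcal DP)(1+\psi)w\,du\quad\text{for all }P.$$
Let $m'=(1+\psi)w$ on $[1,\infty)$ and $m'=m$ on $[1/2,1)$. Lemma 3 shows that $m'\in\mathcal C$, so $m'\in\mathcal F(m)$.

*The map $\mathcal F$ has a fixed point.* Identify $m$ with $m/m_+\in L^\infty[1/2,\infty)$ and use the weak-* topology. Then $\mathcal C$ is convex and compact. For $P=z^r$, equation (15) is a polynomial relation between finitely many integrals of $m$ and $m'$ against fixed functions in $L^1(m_+du)$. So the graph of $\mathcal F$ is closed.

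The theorem of Fan [9] and Glicksberg [10] states that a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided its graph is closed and its values are nonempty and convex. Take $m\in\mathcal F(m)$. Then (15) says that $a_r=\tau^{-r}a_r^*$ for every $r$.

*The law.* Let $\mu$ now be the image of $m(u)du$ under $x=\sqrt\tau\,u^s$. This multiplies $\kappa_j$ by $\tau^{j/2}$ and $a_r$ by $\tau^r$, so now $a_r=a_r^*$. Define $X$ by (3). It has $\gamma_3=\kappa_1>0$, and Theorem 1 applies by Lemma 2. Hence, for some $\eta>0$,
$$\frac{\int f_n^\alpha}{\int g^\alpha}=e^{\varepsilon b(1/n)}+O\big(e^{-n^\eta}\big).$$
This proves the assertions at order $\alpha$.

If $b=0$, the equation $a_1=0$ reads $\gamma_4=\frac{2(2-\alpha)}{3(1-\alpha)}\gamma_3^2$. Formula (1) holds at every order $\beta>0$, by [3, Theorem 1.1], [4, Theorem 1.2] and Remark 1. Inserting this value of $\gamma_4$ gives the last assertion. ∎

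## IV. Conclusion and discussion

Under the conditions of [2], convergence of the Shannon entropy faster than every power of $1/n$ characterizes the Gaussian law. We have shown that this characterization fails at every order sufficiently close to one from below. At those orders the expansion of the Rényi entropy difference can be any convergent real series without constant term.

The assumption $\alpha<1$ enters through the sign of $\alpha(\alpha-1)$ in Lemma 6, which allows a positive measure to balance the quadratic term. Closeness to one is used to make the other terms small.

The phenomenon is not confined to our interval. Let $X+1$ be inverse Gaussian with mean and variance one. Then $1+S_n/\sqrt n$ has density $(n/2\pi y^3)^{1/2}e^{-n(y-1)^2/2y}$ on $y>0$. The classical Cauchy–Schlömilch substitution $t=\sqrt y-1/\sqrt y$ shows that $R_{1/3}(S_n)=R_{1/3}(G)$ for every $n$.

We do not know whether non-Gaussian laws with superpolynomial convergence exist for every $\alpha\in(0,1)$, or for some $\alpha>1$. We also do not know whether the error $O(e^{-n^\eta})$ can be made exponentially small for $\alpha$ near one.

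## V. Appendix

**Proof of the upper bound in (10).** With $p=2s\ge2$, the claim is
$$(u_1+u_2)^p\ge u_1^p+u_2^p+(2^p-2)(u_1u_2)^{p/2}.$$
Inequalities of this kind are well known (compare [11]), and we include a proof. By homogeneity take $u_1=e^t$ and $u_2=e^{-t}$ with $t\ge0$. Equality holds at $t=0$. With $y=e^{-2t}$, the derivative of $(2\cosh t)^p-2\cosh pt$ is
$$pe^{pt}\big[(1+y)^{p-1}(1-y)-(1-y^p)\big].$$
For $0<y<1$, the function $p\mapsto\log(1-y^p)$ is concave. It agrees at $p=1$ and $p=2$ with the affine function $\log((1+y)^{p-1}(1-y))$. So the derivative is nonnegative for $p\ge2$. ∎

**Proof of Lemma 5.** Write $j=2r$. We compare the terms with $V\ge2$ in $a_r/\lambda_r$ with the terms of (12). In these sums $V\le j+6$, and there are at most $C^j$ tuples. Also $\sum_\pi|\pi|!\le e^VV!$ and $V!/(B!W!)\le V^2$.

Call a term, or a part of its integral, *small* if its absolute value, without the factor $1/V!$ or $1/(B!W!)$, is at most $|\pi|!\,e^{-csj}U_j$. By the counts just given, all small terms together form a negligible sequence.

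*Step 1: the coefficients.* The Wick expansion of $A(\mathbf j,\pi)$ has at most $2^{r+V}(r+V)!$ pairings. By (4), a pairing with $k$ pairs joining different blocks has weight $\alpha^{-r-V}\varepsilon^{r+V-k}$. We have $k\le r+V$. We also have $k\le L$, where $L$ is the sum of $j_i+2$ over the indices outside any one block. If $|\pi|\ge2$, then $|(\alpha)_{|\pi|}|\le\varepsilon|\pi|!$. Hence
$$|A(\mathbf j,\pi)|\le|\pi|!\,C^j\rho^\sigma\frac{j^{j+V}}{\prod_i(j_i+2)!}.\tag{16}$$
This holds for any $\sigma\ge\min\{r,L-V\}$ if $|\pi|\ge2$, and for any $\sigma\ge0$ if $|\pi|=1$.

Suppose that $V\ge2$ and all entries are positive. Label them so that $j_1\ge j_2\ge\cdots$, and put $p=j_1/j$. We take
$$\sigma=\min\{r,\ j-j_1+V-2\}.$$
If 1 and 2 are in the same block, we replace $\sigma$ by its minimum with $3(j-j_1-j_2)$. Put $\Delta=\mathcal H-2\sigma$. From (13), (16) and $\rho\le4^s$,
$$|A(\mathbf j,\pi)|\prod_iU_{j_i}\le|\pi|!\,C^j2^{-(s-2)\Delta}U_j.\tag{17}$$

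We claim that $\Delta\ge0$. Let $h_2$ be the binary entropy function, which satisfies $h_2(x)\ge2\min\{x,1-x\}$, with equality only at $0,\frac12,1$. We have the grouping identity
$$\mathcal H=jh_2(p)+\mathcal H(j_2,\dots,j_V).$$
Splitting off a smallest entry repeatedly in the same way gives $\mathcal H(j_2,\dots,j_V)\ge2(V-2)$. Also $\mathcal H\ge j\log_2(1/p)$. Therefore
$$\Delta\ge j\max\{\log_2(1/p)-1,\ h_2(p)-2(1-p)\}\ge0.\tag{18}$$

*Step 2: two types of terms.* Let $\delta'=\delta/10$. A term with positive entries is of *type 1* if some entry is at least $(1-\delta')j$. It is of *type 2* if two entries, lying in different blocks, are each at least $(\frac12-\delta')j$. The two types exclude each other, and the large entries are uniquely determined.

Every other term with positive entries has $\Delta\ge cj$. Indeed, suppose that $\Delta/j\to0$ along a sequence of such terms. By (18), after passing to a subsequence, $p\to1$ or $p\to\frac12$. The first case gives type 1. In the second case,
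$$jh_2(p)+(j-j_1)\log_2\frac{j-j_1}{j_2}\le\mathcal H\le j+\Delta$$
forces $j_2/j\to\frac12$ and $\mathcal H/j\to1$. Then $\sigma/j\to\frac12$, while $(j-j_1-j_2)/j\to0$. So 1 and 2 are eventually in different blocks, which gives type 2. Either case is a contradiction.

By (17) and Lemma 2, terms of neither type are small. This remains true if their domain of integration is restricted.

*Step 3: restricting the domains.* By symmetry, in the terms of type $B$ we may put the large entries first and replace $1/V!$ by $1/(B!W!)$. Each of these terms then occurs in $J_B(r)$, with its integral restricted to $\Omega_B(q)$.

For these terms $q\le2\delta'j$, so $q/\delta\le j/5$. If $u_i\in[0.9j_i,1.1j_i]$ for all $i\le B$, the point therefore lies in $\Omega_B(q)$. By (8), we have $\sum_{i\le B}D(u_i,j_i)\ge cj$ outside $\Omega_B(q)$. The omitted part is small by (17), (18) and Lemma 2.

*Step 4: the other terms of $J_B(r)$.* There are three cases.

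(i) Suppose $q\ge j/4$. Replace every nonpositive entry by 1. This gives a positive tuple $\mathbf j'$ with sum $j'\in[j,j+6]$. For a replaced entry, $u^{sj_i}\le8^su^s$ on $[1/2,\infty)$. Also $U_{j'}\le C^{sj}U_j$. On $\Omega_B(q)$, by (8),
$$\sum_{i\le B}D(u_i,j_i')\ge\frac q{2\delta}-j'\ge\frac j{8\delta}-4j.$$
Use (16) with $\sigma=r$, then (13) and Lemma 2 for $\mathbf j'$. The term is at most $|\pi|!\,C^{sj}e^{-sj/(16\delta)}U_j$. It is small once $\delta$ is a sufficiently small absolute constant.

(ii) Suppose $q<j/4$ and all entries are positive. Only the first $B$ entries can be large. After Steps 2 and 3, the only terms left have $B=2$ and are of type 1. Say $j_1\ge(1-\delta')j$, so that $j_2\le\delta'j$. Since $u_2\ge u_1/2$ on $\Omega$, (8) gives
$$D(u_1,j_1)+D(u_2,j_2)\ge D(u_1,j_1)+\frac{u_1}4-\delta'j\ge j_1\log\frac54-\delta'j\ge cj.$$
The term is small by (17), (18) and Lemma 2.

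(iii) Suppose $q<j/4$ and some entry is nonpositive. Then $B=2$, and by symmetry we may assume $j_2\le0$ and $j_1\geq j-q$. In (16) we can take $\sigma=j_2+q+W$. On $\Omega$ we have $\rho x_2\ge x_1$, and so
$$\rho^\sigma x_1^{j_1}x_2^{j_2}\le\rho^{q+W}x_1^{j-q}.$$
Apply (13) to the positive tuple $\mathbf j'=(j-q,j_3,\dots,j_V)$. If $W=0$, then $\mathcal H(\mathbf j')=0$. If $W\ge1$, then $\mathcal H(\mathbf j')\ge2(q+W-1)$, as in Step 1. By Lemma 2, the term is thus at most
$$|\pi|!\,C^j\,4^{s\min\{W,1\}}\,e^{6\sqrt s\,j-s\omega/2}\,U_j,\qquad\omega=\inf_{\Omega_2(q)}\big(D(u_1,j-q)+u_2\big).$$
By (8) and $u_2\ge u_1/2$, we have $\omega\ge(j-q)\log\frac32\ge0.3j$. This settles the case $W=0$. If $W\ge1$, then also $u_2\ge1/(3\delta)$ on $\Omega_2(q)$, so $\omega\ge0.15j+1/(6\delta)$. For $\delta\le1/20$ this absorbs the factor $4^s$, and the term is small. ∎

## References

[1] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, pp. 336–342, 1986.

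[2] H. Cui, J. Sun and Y. Ding, "The rates of convergence for generalized entropy of the normalized sums of IID random variables," arXiv:1106.3381, 2011.

[3] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, pp. 2479–2512, 2013.

[4] S. G. Bobkov and A. Marsiglietti, "Asymptotic behavior of Rényi entropy in the central limit theorem," in *High Dimensional Probability VIII*, Birkhäuser, 2019. Numbering follows the extended version, arXiv:1802.10212.

[5] J. Li, A. Marsiglietti and J. Melbourne, "Further investigations of Rényi entropy power inequalities and an entropic characterization of s-concave densities," arXiv:1901.10616, 2019.

[6] O. Johnson, *Information Theory and the Central Limit Theorem*. Imperial College Press, 2004.

[7] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. Amer. Math. Soc., 1977.

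[8] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[9] K. Fan, "Fixed-point and minimax theorems in locally convex topological linear spaces," *Proc. Nat. Acad. Sci. USA*, vol. 38, pp. 121–126, 1952.

[10] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, pp. 170–174, 1952.

[11] G. J. O. Jameson, "Inequalities comparing $(a+b)^p-a^p-b^p$ and $a^{p-1}b+ab^{p-1}$," *Elem. Math.*, vol. 69, pp. 156–161, 2014.
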